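\documentclass[a4paper,twoside]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\interior}{int}

\title{Piecewise Constancy of $\ell^1$-Anisotropic ROF Minimizers via Coordinate Stretching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kirisits, Setterqvist and Scherzer proved that, in every dimension, the $\ell^1$-anisotropic Rudin-Osher-Fatemi model takes data which are piecewise constant on a rectilinear grid to solutions which are piecewise constant on that grid.
We give a short proof that rests on a change of variables and on uniqueness of the solution.
The point is that two opposite stretchings of one coordinate between neighbouring grid hyperplanes do not, on average, increase the energy.
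\end{abstract}

\section{Introduction}\label{sec:intro}

We study the minimizer $u_\alpha$ of the functional
\begin{equation}\label{eq:rof}
	E(u) = \frac12 \|u-f\|_{L^2}^2 + \alpha J(u), \qquad \alpha>0,
\end{equation}
on a finite union $\Omega\subset\mathbb{R}^n$ of axis-parallel hyperrectangles. Here $J(u)=\int_\Omega\|\nabla u\|_{\ell^1}\,dx$ is the $\ell^1$-anisotropic total variation, so that \eqref{eq:rof} is an anisotropic version \cite{EO} of the Rudin-Osher-Fatemi (ROF) denoising model \cite{ROF}.

If $f$ is constant on the cells of a rectilinear grid, then so is $u_\alpha$. Hence for pixel or voxel data the continuous problem is solved exactly by a problem on a finite graph. For $n=2$ this is due to \L{}asica, Moll and Mucha \cite[Thm.~5]{LMM}, who build the level sets of $u_\alpha$ from a sequence of Cheeger-type problems. The general case is the main theorem of Kirisits, Setterqvist and Scherzer \cite[Thm.~3.6]{KSS}, and is applied in \cite{KS}. Their proof passes to the dual problem and shows that averaging over cells preserves the subdifferential $\partial J(0)$. This requires estimates for the primitives of averaged derivatives, a cut-off near $\partial\Omega$ and a mollification. Cell averages also underlie a related result on the total variation flow for uniform grids on the torus \cite{GGO}.

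We reprove the theorem of \cite{KSS} as Theorem \ref{thm:main} below, without the dual problem, cell averages, approximation arguments or the structure theory of $BV$ functions. Deform a function $u$ by the two maps $x\mapsto x\pm\eta(x_i)e_i$, where $\eta$ is supported between two neighbouring grid hyperplanes. The Jacobians $1\pm\eta'$ add up to $2$, and as a result the energies of the two deformed functions add up to at most $2E(u)$. The unique minimizer must therefore be invariant under these maps, which forces it to be constant on each cell.

Comparing a minimizer with a pair of opposite deformations of itself is an idea of Valkonen \cite{Val}, developed further by Chambolle and \L{}asica \cite{CL}. They use it to first order in the size of the deformation in order to locate jumps. What we add is that, for the $\ell^1$-anisotropy and deformations depending on a single coordinate, the comparison has no error term, so that uniqueness can be applied directly.

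Section \ref{sec:setting} fixes the notation. The whole proof is in Section \ref{sec:main} and consists of Lemma \ref{lem:stretch} and Theorem \ref{thm:main}. That section also explains why a condition on slits in $\Omega$, left implicit in \cite{KSS}, is needed. Section \ref{sec:conclusion} gives a summary.

\section{Mathematical preliminaries}\label{sec:setting}

\subsection{PCR functions}\label{sec:pcr}

Our terminology follows \cite{KSS,LMM}. A \emph{hyperrectangle} is a product of $n$ bounded intervals of positive length, and a \emph{rectilinear polytope} is a finite union of hyperrectangles. The domain $\Omega$ is an open rectilinear polytope. We say that it has \emph{no slits} if $\Omega=\interior\overline\Omega$.

A \emph{grid} $G$ is a finite set of hyperplanes of the form $\{x_i=c\}$, and its \emph{cells} are the connected components of $\mathbb{R}^n\setminus\bigcup G$. Suppose that $G$ covers $\partial\Omega$. Then each cell either lies in $\Omega$ or misses it. The cells in $\Omega$ are open hyperrectangles which fill $\Omega$ up to a null set, and we collect them in $\mathcal{Q}(G)$. The space $PCR_G$ consists of the functions on $\Omega$ which are almost everywhere constant on each $R\in\mathcal{Q}(G)$.

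We write $f\in PCR$ if, up to a null set, $f$ takes finitely many values and its level sets $P_1,\dots,P_N\subset\Omega$ are rectilinear polytopes. The \emph{minimal grid} $G_f$ is the smallest grid covering all the boundaries $\partial P_k$. It covers $\partial\Omega$, because $\overline\Omega=\bigcup_k\overline{P_k}$ and $P_k\cap\partial\Omega=\emptyset$. Moreover $f\in PCR_{G_f}$, because cells are connected and meet no $\partial P_k$.

We call a grid $G$ \emph{compatible} with $\Omega$ if at least one of the following holds.
\begin{itemize}
	\item[(a)] $\Omega$ has no slits and $G$ covers $\partial\Omega$.
	\item[(b)] $\Omega$ is a finite union of hyperrectangles whose facets lie in hyperplanes of $G$.
\end{itemize}
In both cases $G$ covers $\partial\Omega$. Case (b) serves only to include domains with slits.

\subsection{The $\ell^1$-anisotropic ROF model}\label{sec:model}

Let $\mathcal{B}_1$ be the set of all $H\in C_c^\infty(\Omega,\mathbb{R}^n)$ with $|H_j|\le1$ for $j=1,\dots,n$. For $u\in L^2(\Omega)$ the total variation in \eqref{eq:rof} is defined by
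\begin{equation}\label{eq:tv}
	J(u)=\sup_{H\in\mathcal{B}_1}\int_\Omega u\divergence H\,dx .
\end{equation}
Being a supremum of continuous linear functionals, $J$ is convex and lower semicontinuous. Also $J\ge0=J(0)$. For $f\in L^2(\Omega)$ the functional $E$ is therefore proper, strictly convex, coercive and lower semicontinuous on $L^2(\Omega)$. It has exactly one minimizer $u_\alpha$, and $E(u_\alpha)<\infty$.

\section{The stretching maps $\Phi_\pm$}\label{sec:main}

Let $G$ be compatible with $\Omega$. Take a cell $I_1\times\dots\times I_n\in\mathcal{Q}(G)$, an index $i$, and a function $\eta\in C_c^\infty(I_i)$ with $|\eta'|<1$, extended by zero to $\mathbb{R}$. For $x\in\mathbb{R}^n$ set
\[
	\Phi_\pm(x)=x\pm\eta(x_i)e_i, \qquad w_\pm(x)=\det D\Phi_\pm(x)=1\pm\eta'(x_i).
\]
Thus $w_\pm>0$ and $w_++w_-=2$.

The maps $s\mapsto s\pm\eta(s)$ are increasing diffeomorphisms of $\mathbb{R}$. They fix every point outside $I_i$, in particular every $c$ with $\{x_i=c\}\in G$. Hence $\Phi_\pm$ are diffeomorphisms of $\mathbb{R}^n$ which map each cell onto itself, and likewise each hyperrectangle with facets on $G$. It follows that
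\begin{equation}\label{eq:invariance}
	\Phi_\pm(\Omega)=\Omega \qquad\text{and}\qquad f\circ\Phi_\pm=f \ \text{ a.e., for all } f\in PCR_G .
\end{equation}
For the first identity in case (a), note that $\Omega$ is the interior of the closure of $\bigcup\mathcal{Q}(G)$.

\begin{lemma}\label{lem:stretch}
Let $f\in PCR_G$, $u\in L^2(\Omega)$ and $u_\pm=u\circ\Phi_\pm^{-1}$. Then
\[
	E(u_+)+E(u_-)\le 2E(u).
\]
\end{lemma}

\begin{proof}
A change of variables and \eqref{eq:invariance} give $\|u_\pm-f\|_{L^2}^2=\int_\Omega(u-f)^2w_\pm\,dx$. Adding the two identities yields
\begin{equation}\label{eq:fidelity}
	\|u_+-f\|_{L^2}^2+\|u_--f\|_{L^2}^2=2\|u-f\|_{L^2}^2 .
\end{equation}
Next, for arbitrary $H^+,H^-\in\mathcal{B}_1$ define their Piola transforms $K^\pm\in C_c^\infty(\Omega,\mathbb{R}^n)$ by
\[
	K_i^\pm=H_i^\pm\circ\Phi_\pm, \qquad K_j^\pm=w_\pm\,(H_j^\pm\circ\Phi_\pm) \quad\text{for } j\ne i .
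\]
Since $\eta$ depends on $x_i$ alone, the chain rule gives $\divergence K^\pm=w_\pm\,(\divergence H^\pm)\circ\Phi_\pm$. Furthermore
\[
	|K_i^++K_i^-|\le 2, \qquad |K_j^++K_j^-|\le w_++w_-=2 \quad\text{for } j\ne i,
\]
so $\frac12(K^++K^-)\in\mathcal{B}_1$. Changing variables again, we find
\[
	\int_\Omega u_+\divergence H^+\,dx+\int_\Omega u_-\divergence H^-\,dx
	=\int_\Omega u\divergence(K^++K^-)\,dx\le 2J(u).
\]
Taking the supremum over $H^+$ and $H^-$ gives $J(u_+)+J(u_-)\le2J(u)$. Together with \eqref{eq:fidelity} this is the assertion.
\end{proof}

\subsection{Preservation of piecewise constancy}

\begin{theorem}\label{thm:main}
If $G$ is compatible with $\Omega$ and $f\in PCR_G$, then $u_\alpha\in PCR_G$. In particular, $f\in PCR$ implies $u_\alpha\in PCR_{G_f}$ when $\Omega$ has no slits, and $u_\alpha\in PCR$ for every $\Omega$.
\end{theorem}

\begin{proof}
Write $u=u_\alpha$. Minimality gives $E(u_-)\ge E(u)$, so $E(u_+)\le E(u)$ by Lemma \ref{lem:stretch}. By uniqueness $u_+=u$. In other words,
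\begin{equation}\label{eq:fixed}
	u\circ\Phi_+=u \quad\text{a.e.}
\end{equation}
for every choice of the cell, of $i$ and of $\eta$.

Fix $R=I_1\times\dots\times I_n\in\mathcal{Q}(G)$, an index $i$ and $\psi\in C_c^\infty(R)$. Choose $\chi\in C_c^\infty(I_i)$ such that $\chi(x_i)=1$ for all $x\in\supp\psi$. For small $|t|$ we may take $\eta=t\chi$, and then \eqref{eq:fixed} says that $u(x+te_i)=u(x)$ for almost every $x\in\supp\psi$. Thus
\[
	\int_R u(x)\,\psi(x-te_i)\,dx=\int_R u(x)\,\psi(x)\,dx .
\]
Differentiating at $t=0$ gives $\int_R u\,\partial_i\psi\,dx=0$. So the distributional gradient of $u$ vanishes on the connected open set $R$, and $u$ is constant there almost everywhere. This proves $u\in PCR_G$.

Finally let $f\in PCR$. If $\Omega$ has no slits, then $G=G_f$ satisfies (a). For general $\Omega$, enlarge $G_f$ by the facet hyperplanes of the hyperrectangles making up $\Omega$, so that (b) holds.
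\end{proof}

The proof is now complete, and the remaining items only comment on the result. In \cite{KSS} the conclusion $u_\alpha\in PCR_{G_f}$ is stated without mention of slits. The proof there uses that test fields vanish on the entire end facets of a row of cells, which can fail when a slit covers only part of a facet. In that situation the conclusion itself can fail, so the distinction made in Theorem \ref{thm:main} is necessary.

\begin{example}\label{ex:slit}
Let $\Omega$ be $(-3,3)\times(-1,1)$ with the segment $(-3,0]\times\{0\}$ removed. This is a union of three open rectangles. Let $f=\operatorname{sign}x_2$ and $\alpha=1$. The grid $G_f$ consists of the lines $x_1=\pm3$ and $x_2=0,\pm1$, and $\mathcal{Q}(G_f)$ has two cells. For a $PCR$ function, $J$ is the sum of jump height times jump length inside $\Omega$. A function with value $c$ on the upper cell and $-d$ on the lower cell therefore has energy
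\[
	3(c-1)^2+3(d-1)^2+3|c+d|\ge3(c^2-c+1)+3(d^2-d+1)\ge\tfrac92 .
\]
The function equal to $\frac23f$ for $x_1<0$ and to $\frac13f$ for $x_1>0$ has energy $\frac53+\frac23+2=\frac{13}3<\frac92$. Hence $u_\alpha\notin PCR_{G_f}$. Adding the line $x_1=0$ through the tip of the slit makes the grid compatible, and Theorem \ref{thm:main} then applies.
\end{example}

\begin{remark}\label{rem:averaging}
The inclusion $A_G(\partial J(0))\subset\partial J(0)$, which is the main step of \cite{KSS} (Theorem 3.2 there), follows from Theorem \ref{thm:main} by a standard Hilbert space argument. Here $G$ is compatible with $\Omega$, $A_G$ is the orthogonal projection of $L^2(\Omega)$ onto $PCR_G$, and $\partial J(0)$ is the set of all $g\in L^2(\Omega)$ with $\langle g,v\rangle\le J(v)$ for every $v$. Given such a $g$, let $u$ minimize $E$ for $f=A_Gg$ and $\alpha=1$. As $u\in PCR_G$, we have $\langle f,u\rangle=\langle g,u\rangle\le J(u)$, whence
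\[
	0\ge E(u)-E(0)=\tfrac12\|u\|_{L^2}^2-\langle f,u\rangle+J(u)\ge\tfrac12\|u\|_{L^2}^2 .
\]
So $u=0$. Dividing $E(tv)-E(0)\ge0$ by $t>0$ and letting $t\to0$ gives $\langle f,v\rangle\le J(v)$ for every $v$, that is, $A_Gg\in\partial J(0)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved the theorem of \cite{KSS} that the $\ell^1$-anisotropic ROF model preserves piecewise constancy on rectilinear grids in $\mathbb{R}^n$. The argument reduces to the chain
\[
	2E(u_\alpha)
	\ \le\ E(u_\alpha\circ\Phi_+^{-1})+E(u_\alpha\circ\Phi_-^{-1})
	\ \stackrel{\text{Lem.~\ref{lem:stretch}}}{\le}\ 2E(u_\alpha),
\]
followed by uniqueness of the minimizer. The anisotropy enters at one point only. The set $\mathcal{B}_1$ bounds each component of a test field separately, so the $i$-th components of $H^\pm$ may be averaged with weights $\frac12,\frac12$ and the other components with weights $\frac12w_+,\frac12w_-$.

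\end{document}
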